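# Periodic Merging Networks with Freely Placed Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparator network has period $p$ if it repeats one sequence of $p$ stages. Piotrów's $p$-periodic networks merge two sorted sequences of total length $N$, given in the odd and the even registers, in about $\frac{2p}{p-2}\log N$ stages. However large the constant period, this is at least twice the time of a non-periodic merger. We ask whether the factor 2 survives when the designer may also choose where the inputs are placed, and we show that it does not. For every $p\ge13$ and infinitely many $N$ we construct a $p$-periodic network of standard comparators that merges in at most $\frac{p}{p-9}\log N$ stages from a suitable fixed placement. We also prove that every $p$-periodic merging network, with any placement, needs $\bigl(1+\frac1{74(p+2)}\bigr)(\log N-3)$ stages. So with free placement the best constant in front of $\log N$ is $1+\Theta(1/p)$. The best constant for the odd–even placement remains open.

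## 1 Introduction

A comparator network works on $N$ numbered registers. A *comparator from $a$ to $b$* leaves the smaller of the two keys in register $a$ and the larger in $b$. It is *standard* if $a<b$. A stage is a set of disjoint comparators, and the running time is the number of stages. A network is *$p$-periodic* if its stages $t$ and $t+p$ always coincide, and one run through the $p$ stages is a *pass*. Such a network needs only $p$ links per register. If its comparators are standard, further passes leave a sorted output unchanged.

A *merging network* comes with a *placement*, that is, a fixed assignment of the entries of two sequences of length $N/2$ to the $N$ registers. Whenever both sequences are sorted, the output must be sorted in the order of the registers. All logarithms are binary.

Periodic sorters of period $\log N$ were found by Dowd et al. [3] and by Canfield and Williamson [2]. Kutyłowski et al. [6] obtained polylogarithmic sorting time with a constant period. Kutyłowski, Loryś and Oesterdiekhoff [5] showed that a constant period suffices for merging in time $O(\log N)$, with a constant that tends to $2.25$ as the period grows. Piotrów [9, 10] reduced the constant to $\frac{2p}{p-2}$ for all $p\ge3$, with the inputs in the odd and the even registers, and asked whether his times are optimal. These are the best published bounds that we know.

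We ask whether a periodic merger can profit from a different placement. A non-periodic merger cannot. For $N$ a power of two, $\log N$ stages suffice with the odd–even placement [2]. They are necessary with every placement, since one key may have to reach any of $N/2+1$ registers.

For periodic networks, a suitable placement lets us remove the factor 2 from the known bounds. Let $\kappa_p$ be the lower limit, as $N\to\infty$, of the least running time of a standard $p$-periodic merging network with freely chosen placement, divided by $\log N$. We prove that
$$1+\frac1{74(p+2)}\ \le\ \kappa_p\ \le\ 1+\frac9{p-9}\qquad(p\ge13).$$
The upper bound is below $\frac{2p}{p-2}$ for $p\ge17$ and below 2 for $p\ge19$. It is asymptotic, and the networks are far too large for practical use. The lower bound holds for all $p$ and also for non-standard comparators. By contrast, counting the registers that one key can reach, as in bounded-degree broadcasting [7], gives only a factor exponentially close to 1.

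Several ingredients are borrowed. Transport by comparators between neighbouring blocks comes from [5, 9, 10], and our folds are versions of the stages of [2]. The merging itself is Batcher's bitonic merging [1], with the dimensions used cyclically as in [11, 12]. Inputs in which one sequence slides past the other are a familiar tool in lower bounds for merging; see [8].

Section 2 defines the networks and Section 3 proves that they merge. Section 4 contains the lower bound.

## 2 Periodic merging networks

A 0-1 sequence is *bitonic* if its ones form a cyclic interval.

**Proposition 1** (Batcher [1]). *Let $m=2^k$.*

1. *If $X,Y$ are sorted 0-1 sequences indexed by $0\le z<m$, then $\min(X_z,Y_{m-1-z})$ and $\max(X_z,Y_{m-1-z})$ are bitonic sequences, and the first is all zeros or the second is all ones.*
2. *Every bitonic sequence of length $m$ is sorted by the following $k$ stages. For each binary digit of the index, starting from the most significant, compare the entries whose indices differ in just that digit.*

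The basic idea is easiest to see with non-standard comparators, where it is an adaptation of Stone's shuffle [12].

**Proposition 2.** *Let $p\ge4$ and $N=2^{k+1}$, where $q=p-3$ divides $k\ge1$. A $p$-periodic network with non-standard comparators merges the two halves of its registers in $pk/q<\frac p{p-3}\log N$ stages.*

*Proof.* Write the registers as $(0,x)$ and $(1,x)$ with $x\in\{0,1\}^k$. Let $\bar x$ be the complement of $x$, let $\beta$ reverse the digits, and let $\rho$ rotate them left by $q$ places. Stage 1 has comparators from $(0,\bar x)$ to $(1,x)$. The next $q$ stages handle the leading $q$ digits in both halves. Stage $p-1$ has comparators from $(1,x)$ to $(0,\beta x)$, and stage $p$ from $(0,x)$ to $(1,\rho\beta x)$.

On a 0-1 input the first stage produces two bitonic halves, with no key of the lower half larger than a key of the upper half. From then on stage 1 is idle, and each of the last two stages exchanges the halves. Since $\beta$ and $\rho\beta$ are involutions, these two stages together apply $\rho$ to both halves. So $k/q$ passes execute Proposition 1(2) and restore the original addresses. ∎

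Standard comparators cannot carry keys around a cycle, so we use a long line of blocks instead. Half of the blocks travel upwards and half downwards, and they turn at the ends. Each block meets the dimensions of a hypercube in cyclic order and treats the first one it meets as the most significant. Thus all blocks are merged at the same time, whereas in [10] they enter one pipeline in turn.

The difficulty is to keep the line moving. Blocks that meet must be in a known order, and establishing this order must use only $O(1)$ stages of the period on average.

Fix $p\ge13$ and an even $\ell\ge4$, and put
$$w=2^{p-8},\qquad K=8w,\qquad c=3w-\tfrac32,\qquad H=\{2w,\,w,\,\tfrac w2,\dots,1,\,\tfrac12\}.$$
Then $|H|=p-5$. Let $\|y\|$ be the distance from $y$ to the nearest multiple of $K$.

**Definition 1 (blocks).** There are $K\ell$ *blocks* $(i,s)$, with *sector* $i\in\mathbb Z_K$ and *site* $s\in\{0,\dots,\ell-1\}$. The $K$ blocks of one site form a *slice*. The *index* of $(i,s)$ is $x=i\ell+s-\ell/2$, reduced modulo $K\ell$ to $[-K\ell/2,K\ell/2)$. Its *position* is $2x$ if $x\ge0$, and $-2x-1$ otherwise.

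For $0<j<K/2$, the sectors $j$ and $-j$ occupy, respectively, the even and the odd positions in $[(2j-1)\ell,(2j+1)\ell)$. We call this interval a *level*. Its lower half is the *home* of $-j$ and its upper half is the home of $j$. The sectors $0$ and $K/2$, called the *ends*, occupy the first and the last $\ell$ positions. Each end is a level and is its own home.

For an *axis* $\alpha\in\frac12\mathbb Z$ with $0<\alpha<K/2$, the *pairs* of $\alpha$ consist of a *lower* sector $\alpha-\delta$ and an *upper* sector $\alpha+\delta$, where $0<\delta<K/2$. Since $\|\alpha-\delta\|<\|\alpha+\delta\|$, the lower sector lies in a lower level.

**Definition 2 (early sectors).** For $h\in H$, a sector $i$ is *$h$-early* if $i-c\in[-5h,3h]+w\mathbb Z$. Let $h(i)$ be the least such $h$, and let $f(i)$ be the number of such $h$. The eight sectors congruent to $-1,0,2w-4,2w-3$ modulo $4w$ are *special*.

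The set of $h$-early sectors grows with $h$, is symmetric about $c-h$, and contains all sectors when $h\ge w/8$. The $\frac12$-early sectors are those congruent to $-4,\dots,0$ modulo $w$. They include the special ones.

**Definition 3 (registers).** A residue $j$ modulo $w$ is *working* if $j\notin\{0,-1,-3,-4\}$, and a site $s$ is *working* if $s\notin\{0,\ell/2,\ell-1\}$. A *dimension* is a triple $(j,s,\tau)$ with $j,s$ working and $f(j)<\tau\le p-2$. Let $k$ be the number of dimensions. Each block has $m=2^k$ registers, addressed by assigning a binary digit to every dimension.

For a sector $i$, order the dimensions first by $j=i+1,\dots,i+w$, then by $s$, and then by $\tau$. Reading an address in this order, most significant digit first, gives its *$i$-label* in $\{0,\dots,m-1\}$. It depends on $i$ only modulo $w$.

In the home of $i$, *row* $z$ consists of the $\ell$ registers with $(i-1)$-label $z$. We number all registers first by home, from the bottom up, then by row, and then by position.

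**Definition 4 (the network $L^p_\ell$).** One pass consists of the following comparators.

* **Folds**, in stages $1,\dots,p-5$, one for each $h\in H$ in decreasing order. For each pair $v,u$ (lower, upper) of the axis $c-h$, the fold $F_h$ has comparators from $v$-label $z$ in block $(v,s)$ to $u$-label $z$ in block $(u,s)$. They are present at site $s=\ell-1$. For $h$-early pairs they are present at all sites.
* **Cuts**, in stages $p-4$ and $p-3$, with axes $c-\frac12$ and $c$. They are defined like folds, but join label $z$ to label $m-1-z$. They are present at site $\ell-1$. The first cut is present at all sites for its four pairs of special sectors. The second cut is present at all sites for its two pairs containing an end, namely $\{0,6w-3\}$ and $\{2w-3,4w\}$.
* **Work.** For each dimension $(j,s,\tau)$ and each $i\equiv j\pmod w$, stage $\tau$ compares the registers of block $(i,s)$ that differ in just this dimension, from digit 0 to digit 1.
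* **Wraps**, in stage $p-2$. In every home other than the ends, there is a comparator from the last register of row $z$ to the first register of row $z+1$, for $z<m-1$.
* **Moves.** Stage $p-1$ has comparators from position $2x$ to position $2x+1$, and stage $p$ from $2x+1$ to $2x+2$, between equal addresses.

A fold or cut comparator is called *early* if it is present at all sites.

**Definition 5 (placement).** Index the input sequences $A,B$ from 0. Slice $s$ receives the entries of $A$ with index $\equiv s$ and the entries of $B$ with index $\equiv\ell-1-s\pmod\ell$. Divide each of these subsequences into $4w$ consecutive runs of length $m$. In increasing order, the runs of $A$ go to the sectors $-3w-1,\dots,w-2$, and the runs of $B$ go to the sectors $5w-2,5w-3,\dots,w-1$. A run in sector $i$ is stored in the order of the $i$-labels.

**Fact 1.** *The stages are well defined, all comparators are standard, and $k=\bigl((p-8)w-9\bigr)(\ell-3)$.*

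*Proof.* A block with work comparators takes part in no cut, and only in the first $f(i)$ folds. The first and last positions of a home have site $0$ or $\ell/2$, so wraps do not collide with work. Folds and cuts lead to a higher level, work comparators and wraps lead to a higher row, and moves stay in a row or lead to the next home.

The number of $h$-early residues is $w$ for the five values $h\ge w/8$, is $8h$ for $1\le h\le w/16$, and is 5 for $h=\frac12$. Hence $\sum_jf(j)=6w-3$. The four non-working residues have $f(j)=p-5$. So each working site contributes $(p-2)w-(6w-3)-12$ dimensions. ∎

**Theorem 1.** *Let $p\ge13$ and let $\ell\ge4$ be even. With the placement of Definition 5, the standard $p$-periodic network $L^p_\ell$ on $N=8w\ell2^k$ registers merges in $(w+3)\ell$ passes. For all sufficiently large $\ell$, its running time is at most $\frac p{p-9}\log N$.*

Consecutive values of $N$ in this family differ by a factor bounded in terms of $p$.

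## 3 Proof of Theorem 1

By the zero-one principle [4], it suffices to consider one input in which $A$ and $B$ are sorted 0-1 sequences. We use the words block and slice also for their contents.

The proof has four steps.

1. The folds and cuts turn a slice into constant blocks and one bitonic block (Subsection 3.1).
2. A slice that has seen only the early comparators is stable while it travels to site $\ell-1$ (Subsection 3.2).
3. The line moves regularly for $(w+1)\ell$ passes, and this sorts the bitonic blocks (Subsection 3.3).
4. Another $2\ell$ passes finish the merging (Subsection 3.4).

If $A$ and $B$ contain $a$ and $b$ ones, then slice $s$ initially contains $\lfloor\frac{a+s}\ell\rfloor+\lfloor\frac{b+\ell-1-s}\ell\rfloor$ ones. The two fractions have a constant sum, so these counts differ by at most 1. Choose $\nu\in\{0,\dots,K-1\}$ such that they all lie in $[\nu m,(\nu+1)m]$, and put
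$$d=\tfrac\nu2+\tfrac14,\qquad\varphi=c-\tfrac14,\qquad\psi=c+\tfrac14 .$$
The distances of the $K$ sectors from $\varphi$ are $\frac14,\frac34,\dots,\frac K2-\frac14$, each occurring once. The same holds for $\psi$.

**Definition 6.** A bit in sector $i$ is *tight at $\gamma$* if it is 1 in case $\|i-\gamma\|<d$ and 0 in case $\|i-\gamma\|>d$. It is *loose at $\gamma$* if it is 1 in case $\|i-\gamma\|<d-\frac12$ and 0 in case $\|i-\gamma\|>d+\frac12$. A block or slice is tight at $\gamma$ if all its bits are.

**Fact 2.** *Let $u=\alpha+\delta$, $v=\alpha-\delta$, and*
$$\Delta=\min\{\,2\delta+\gamma'-\gamma,\ \ K-2\delta-\gamma'+\gamma,\ \ \gamma+\gamma'-2\alpha,\ \ K-\gamma-\gamma'+2\alpha\,\}.$$
*If $\Delta\ge0$, then $\|v-\gamma'\|-\|u-\gamma\|=\Delta$. Consequently, a bit in $u$ that is tight or loose at $\gamma$ is at least as large as a bit in $v$ that is tight or loose at $\gamma'$ in each of these cases: both are tight and $\Delta>0$; one is tight and $\Delta>\frac12$; or $\Delta>1$.*

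*Proof.* Put $y=\delta+\frac{\gamma'-\gamma}2$ and $y'=\frac{\gamma+\gamma'}2-\alpha$. Both lie in $[0,K/2]$, and the difference equals
$$\|y+y'\|-|y-y'|=2\min\{y,\tfrac K2-y,y',\tfrac K2-y'\}.$$
The rest follows from Definition 6. ∎

### 3.1 Analysis of a Single Slice

**Lemma 1.** *Apply all folds and then both cuts to an input slice, using $i$-labels in sector $i$.*

1. *After $F_h$, every block is sorted. For each label $z$, the sectors with a 1 at label $z$ form an arc $\{i:\|i-\gamma\|<L_z/2\}$. Its length $L_z$ does not depend on $h$, and its centre $\gamma$ lies in $[c-h,c]$.*
2. *After $F_h$, every bit is loose at some point of $[\varphi-\lfloor h\rfloor,\varphi]$.*
3. *After both cuts, every block is bitonic and tight at $\psi$. After the first cut, every bit is tight at $\varphi$ or at $\psi$.*

*Proof.* (1) Entrywise minima and maxima of sorted blocks are sorted. Suppose that label $z$ holds $a_z$ ones from $A$ and $b_z$ ones from $B$. Initially they form an arc of length $L_z=a_z+b_z$ with centre $c-2w+\frac{b_z-a_z}2\in[c-4w,c]$. If the centre lies in $[c-2h,c]$, then $F_h$ is idle when $\gamma\ge c-h$ and otherwise reflects the arc in $c-h$. In both cases the new centre lies in $[c-h,c]$.

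(2) The centre is an integer if $L_z$ is odd and lies in $\mathbb Z+\frac12$ otherwise. So the arc does not change when we replace $\gamma$ by the nearest point $\gamma^*$ of $\mathbb Z+\frac14$, and $\gamma^*\in[\varphi-\lfloor h\rfloor,\varphi]$.

As $z$ varies, each of $a_z,b_z$ takes at most two consecutive values. Hence $L_z$ differs from its mean by less than 2, and $\nu-1\le L_z\le\nu+2$. The number $\|i-\gamma^*\|-d$ is a multiple of $\frac12$. If it is at most $-1$, then $\|i-\gamma^*\|<L_z/2$. If it is at least 1, then $\|i-\gamma^*\|>L_z/2$.

(3) List the sectors by increasing distance from $\varphi$. After the last fold $\gamma^*=\varphi$, so the ones of label $z$ fill the first $L_z$ sectors of the list. As $L_z$ takes at most three consecutive values, the list consists of all-one blocks, two sorted blocks, and all-zero blocks.

The first cut pairs entries 2 and 3, 4 and 5, and so on, with the earlier entry as the upper sector. The second cut pairs entries 1 and 2, 3 and 4, and so on, with the later entry as the upper sector. One of the cuts therefore pairs the two sorted blocks, and Proposition 1(1) applies to them. On all other pairs the first cut is idle, and the second exchanges and reverses the blocks.

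Reflection in $c$ turns the list for $\varphi$ into the list for $\psi$. So in the latter list we end with all-one blocks, one bitonic block, and all-zero blocks. The number of ones lies in $[\nu m,(\nu+1)m]$, so the slice is tight at $\psi$.

Finally, a bit entering the second cut in sector $i$ leaves it in sector $i$ or $2c-i$, and $\|2c-i-\psi\|=\|i-\varphi\|$. This proves the last claim. ∎

### 3.2 Analysis of Waiting Slices

In every sector, the early comparators precede the other folds and cuts. Suppose that only the early comparators are applied to an input slice. Then a non-special sector $i$ holds what it holds in Lemma 1 after $F_{h(i)}$. The bits of special sectors are tight at $\varphi$ or $\psi$. The ends and their partners in the second cut are tight at $\psi$.

We call such a slice *waiting*. We keep this name if its two end blocks are replaced by other blocks that are tight at $\psi$.

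**Lemma 2.** *All early comparators are idle on a waiting slice. If all folds and cuts are applied to it, the end blocks do not change and the other blocks become those of Lemma 1(3).*

*Proof.* Consider an early pair $v,u$ of an axis $\alpha$, and put $2\varepsilon=\|u-v\|\ge1$.

**Case 1: neither sector is special.** Then $\alpha=c-h$ for a fold $F_h$, and modulo $w$ the two sectors are $c-h\pm\varepsilon$. We claim that $h(u)=h(v)$ or $\max\{h(u),h(v)\}\le2\varepsilon$.

If $h\ge w$, the sectors are $c\pm\varepsilon$ modulo $w$, so both are $h'$-early for some $h'\in H\cap[\varepsilon,2\varepsilon]$. For $h\le w/2$ there are three possibilities.

* If $\varepsilon\ge h/2$, the claim holds because both are $h$-early.
* If $h/4<\varepsilon<h/2$, both are $\frac h2$-early, and $\frac h2<2\varepsilon$.
* If $\varepsilon\le h/4$, both lie in $c+[-\frac{5h}4,-\frac{3h}4]+w\mathbb Z$. This set misses $c+[-\frac{5h}8,\frac{3h}8]+w\mathbb Z$, so $h(u)=h(v)=h/4$.

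Fix a label, and let $\gamma,\gamma'$ be the centres of its arc after $F_{h(u)}$ and $F_{h(v)}$. Both lie in $[\alpha,c]$, and the claim gives $|\gamma-\gamma'|\le2\varepsilon$. Thus $\Delta\ge0$ and $\|u-\gamma\|\le\|v-\gamma'\|$. The two arcs have equal length, so a 1 in $v$ implies a 1 in $u$.

**Case 2: a sector is special and $\alpha\in\{c-\frac12,c\}$.** Both sectors are then special, and $2\varepsilon\ge w$. Their bits are tight at points of $\{\varphi,\psi\}$ that exceed $\alpha$. Hence $\Delta>0$.

**Case 3: a sector is special and $\alpha=c-h$ with $h\ge1$.** The bits of the special sector are tight at $\varphi$ or $\psi$. Let $h'\le\min\{h,w/8\}$ be the value of $h(\cdot)$ for the other sector. Its bits are loose at points of $[\varphi-\lfloor h'\rfloor,\psi]$. We show that all four terms of $\Delta$ exceed $\frac12$.

The first two terms are at least $2\varepsilon-\lfloor h'\rfloor-\frac12$. Here $2\varepsilon\ge w$, except when $h=w$ and the pair is $\{2w-3,2w\}$ or $\{2w-4,2w+1\}$ modulo $4w$. For these pairs $2\varepsilon\ge3$ and $h'\le1$.

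The third term is at least $2h-\frac12-\lfloor h'\rfloor$, which suffices unless $h=h'=1$. Modulo $w$, the fold $F_1$ pairs $-1,-3,-4$ with $-4,-2,-1$, and these are $\frac12$-early. So $h=h'=1$ occurs only if the special sector is an end. An end is tight at $\psi$, and then the third term is at least 1. The fourth term is at least $K-2h-\frac12$.

This proves the first statement. For the second, go through the stages in order. Each early comparator sees unchanged blocks and is idle. Each other comparator receives the same input as in Lemma 1, because the ends take part only in early comparators. ∎

### 3.3 Analysis of Moving Blocks

Number the passes from 0, and put $\gamma(t,s)=\psi+\lceil(t-s)/\ell\rceil$. For $0\le t\le(w+1)\ell$ we have $\psi\le\gamma(t,s)\le\frac K2-\frac14$. To *mix* two blocks means to replace them by their entrywise minimum and maximum.

**Lemma 3.** *Let $0\le t<(w+1)\ell$.*

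1. *After stage $p-3$ of pass $t$, the slice at site $s$ is waiting if $t\le s<\ell-1$, and is tight at $\gamma(t,s)$ otherwise. If $s<t$, the folds and cuts are idle on it.*
2. *In pass $t$ the wraps are idle. The moves carry each block from index $x$ to index $x+1$ modulo $K\ell$, except that two blocks in the same end with the same $\gamma(t,s)$ may be mixed on the way.*

*Proof.* We use induction on $t$.

(1) Work comparators preserve tightness. They are idle on a waiting slice, since they act only in non-special sectors, where the blocks are sorted. For $t=0$ the claim now follows from Lemma 1.

For $t>0$, part (2) for the previous pass shows that each slice has advanced by one site. In going from site $\ell-1$ to site 0 it also advances by one sector, which increases its point of tightness by 1. This agrees with the formula for $\gamma(t,s)$. Waiting slices, including one that has just reached site $\ell-1$, are covered by Lemma 2. If $s<t$, then $\gamma(t,s)$ lies strictly between $c$ and $K/2$, so $\Delta>0$ for every pair of every fold and cut.

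(2) We first show that for $0<j<K/2$,
$$\text{every bit in sector }j\text{ is at least as large as every bit in sector }-j.\tag{$*$}$$
Apply Fact 2 with $\alpha=0$ and $\delta=j$. If neither bit is in a waiting slice, both are tight, at points that differ by at most 1. Then $\Delta>0$.

Otherwise $t<\ell$, and all points involved lie in $[\varphi-w/8,\varphi+\frac32]$. Write the two sectors as $g\pm r$, where $g$ is the nearer end, and call the corresponding points $\gamma_\pm$. One term of $\Delta$ is $2r+\gamma_--\gamma_+$, and the other three exceed 1.

For $r=1$ the sector $g-1$ is special, so its bits are tight and $\gamma_-\ge\varphi$. For $r\ge2$ we have $g-r-c\equiv\frac32-r\pmod w$, so $h(g-r)\le r-1$. In both cases $\gamma_-\ge\varphi-(r-1)$. There are two possibilities for the bit in $g+r$.

* It is loose with $\gamma_+\le\varphi$. Then the term is at least $r+1>1$.
* It is tight with $\gamma_+\le\varphi+\frac32$. Then the term is at least $r-\frac12$. This exceeds $\frac12$ for $r\ge2$, and it is positive for $r=1$, where both bits are tight.

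This proves $(*)$. Every wrap leads from some sector $-j$ to the sector $j$, so the wraps are idle.

Stage $p-1$ compares the block of index $x\ge0$ with the block of index $-1-x$. If all these pairs are exchanged, stage $p$ compares the former blocks $x$ and $-2-x$. If these are exchanged too, every index has increased by 1. So it suffices to show that in each such pair either block $x$ dominates the other block or mixing is allowed. Mixing preserves tightness, so we may count it as an exchange.

If block $x$ is $(j,s)$, its two partners are $(-j,\ell-1-s)$ and $(-j,\ell-2-s)$. For $s=\ell-1$ the latter means $(-j-1,\ell-1)$. Two kinds of pairs are not covered by $(*)$.

* *The blocks $(j,\ell-1)$ and $(-j-1,\ell-1)$, with $0\le j<K/2$.* Both are tight at $\gamma(t,\ell-1)\le\frac K2-\frac54$. Fact 2 with $\alpha=-\frac12$ gives $\Delta>0$.
* *Two blocks in the same end.* Each block $(g,s)$ of an end is tight at $\gamma(t,s)$, even in a waiting slice, and $\gamma(t,s)$ is non-increasing in $s$. Block $x$ has the larger site when $g=0$ and the smaller site when $g=K/2$. So either the two points are equal, and mixing is allowed, or block $x$ has the smaller value of $\|g-\gamma(t,s)\|$ and dominates. ∎

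Let $i_0$ be the sector with $\|i_0-\psi\|=d$. Call the $\ell$ blocks that start in $i_0$ *active*, and follow them as they move. After $(w+1)\ell$ passes they fill the sector $i_0+w+1$. All slices are then tight at $\frac K2-\frac14$, so all other blocks are constant.

**Lemma 4.** *After $(w+1)\ell$ passes every active block is sorted by $i_0$-labels. The numbers of ones in the active blocks differ by at most 2, and by at most 1 if $i_0+w+1$ is an end.*

*Proof.* An input slice is determined by its numbers of ones from $A$ and from $B$. Each of these varies by at most 1 over the slices. Form two auxiliary slices, one with both numbers minimal and one with both maximal. Let $Y$ be the set of blocks that the folds and cuts produce in sector $i_0$ from the actual and the auxiliary slices. All members of $Y$ are bitonic, since that part of Lemma 1(3) does not use $\nu$.

Comparator networks are monotone and preserve the number of ones. So $Y$ has a least and a greatest member, and these differ in at most two registers. Any such set is closed under entrywise minimum and maximum. The image of $Y$ under a comparator network is again such a set.

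Two blocks that are mixed lie in the same end and are tight at the same point. If one is active, so is the other. An end has no work comparators, so the two have passed the same ones. By Lemmas 2 and 3 and induction, an active block that has left $i_0$ is therefore always the image of a member of $Y$ under the work comparators it has passed.

After $(w+1)\ell$ passes, these are the work comparators of the sectors $i_0+1,\dots,i_0+w$, possibly followed by some more. Those sectors handle all digits of the $i_0$-label, starting from the most significant. By Proposition 1(2) the block is sorted, and later work comparators are idle.

If $i_0+w+1$ is an end, then none of $i_0,\dots,i_0+w$ is. So the blocks are sorted before any mixing occurs, and mixing only permutes them. Each has $\nu m$ fewer ones than its input slice, so their counts differ by at most 1. ∎

### 3.4 Proof of Theorem 1

After $(w+1)\ell$ passes, tightness at $\frac K2-\frac14$ shows that all levels below the active blocks hold zeros and all levels above them hold ones. From now on only comparators inside the active level can act. The rows of the home of $i_0+w+1$ are given by $i_0$-labels. Work comparators are idle as long as all blocks are sorted by these labels.

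If the active level is an end, Lemma 4 leaves at most one non-constant row, with zeros below it and ones above it. The moves run odd–even transposition sort on that row. This method sorts $n$ keys in $n$ steps [4], so $\ell/2$ passes suffice.

Otherwise the level consists of two sectors $j$ and $-j$, where $0<j<K/2$. Write $U$ for a block now in $j$ and $Z$ for a block now in $-j$. One kind is active, and either the $U$-blocks are all ones or the $Z$-blocks are all zeros.

We claim that after $t\le\ell/2$ further passes the level reads
$$Z^{2t}(UZ)^{\ell-2t}U^{2t}.$$
In this word the last position of the lower home holds a $Z$, and the first position of the upper home holds a $U$. Hence a wrap can act only between two active blocks in their own home. The two move stages then produce the next word, which proves the claim.

A wrap takes entrywise minima and maxima of two sorted blocks shifted by one label, so it keeps them sorted. Moves do the same without a shift. By Lemma 4 there is a label $z$ such that all active blocks hold zeros below $z$ and ones above $z+1$. Wraps and moves preserve this too.

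After $\ell/2$ passes, therefore, the registers are sorted outside two consecutive rows of one home. On these $2\ell$ registers, stage $p-1$ is one step of odd–even transposition sort, and stage $p$ together with the wraps of the next pass is the other step. So $\ell+1$ more passes suffice. The total is at most $(w+3)\ell$ passes.

By Fact 1, the ratio of the running time to $\log N$ tends to
$$\frac{p(w+3)}{(p-8)w-9}$$
as $\ell\to\infty$. This is less than $\frac p{p-9}$ exactly when $3p-18<w=2^{p-8}$, which holds for $p\ge13$. ∎

## 4 A lower bound on merging times

**Theorem 2.** *Every $p$-periodic network that merges two sequences of length $N/2$, with any placement and with comparators of any direction, has at least $\bigl(1+\frac1{74(p+2)}\bigr)(\log N-3)$ stages.*

We exhibit a quantity that can essentially only double in one stage, and show that periodicity costs it a constant factor in every $p+2$ stages.

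Use the inputs $A_i=i+x$ and $B_j=j-x$, where $x$ is real. These $N$ lines in the plane meet in $N^2/4$ points. After any stage, the content of a register is a continuous function of $x$ with slopes $\pm1$, and the $N$ graphs partition the edges of the line arrangement. At each meeting point two graphs either *cross*, both going straight, or touch, one with a *peak* and the other with a *valley*. Peaks and valleys are called *corners*, and $|f|$ denotes the number of corners of a graph $f$.

A comparator turns the crossings of its two inputs into touching points and changes no other meeting point. Let $C_t$ be the total number of corners after stage $t$, and let $X_t$ be the number of crossings removed by that stage. If the network has $T$ stages, then
$$C_0=0,\qquad C_t=C_{t-1}+2X_t,\qquad C_T=N^2/2 .$$

Between two consecutive crossings of the inputs $f,g$ of a comparator, each input has an odd number of corners. If each has exactly one, we call these two corners *partners*. The graphs then enclose a rectangle. Let $u(f)$ be the number of corners of $f$ without a partner in the given stage. For a register that the stage does not use, put $u(f)=|f|$. Let $U_t$ be the sum of these numbers in stage $t$.

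**Fact 3.** $C_t\le2C_{t-1}-U_t/2+N$.

*Proof.* A gap between consecutive crossings contains either two partners or at least four corners without partners. There are at most $N/2$ comparators, so $X_t\le N/2+(C_{t-1}-U_t)/2+U_t/4$. ∎

The *box* of a corner is the open, possibly unbounded, rectangle spanned by the two maximal straight parts of the graph that meet there. The box of a peak lies below the graph, and the box of a valley lies above it. The boxes of two partners both contain their rectangle.

A *piece* is the segment between two consecutive corners of a graph. For a subset $\Omega$ of the plane, let $n_\Omega(f)$ count the pieces of $f$ for which the boxes of both ends lie in $\Omega$. Put $\bar n_\Omega(f)=|f|-n_\Omega(f)$.

**Lemma 5.** *Let $f,g$ be the inputs of a comparator and let $h$ be either output. Then:*

1. $n_\Omega(h)\ge2n_\Omega(f)-4u(f)$;
2. $\bar n_\Omega(h)\le2\bar n_\Omega(f)+4u(f)+u(g)+1$;
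3. *if $\Omega\cap\Omega'=\emptyset$, then $n_\Omega(f)\le\bar n_{\Omega'}(g)+2u(f)$.*

*Parts (1) and (2) also hold for an unused register, with $h=f$ and $u(g)=0$.*

*Proof.* All but at most $2u(f)$ pieces of $f$ have partners at both ends. Consider such a piece, with peak $P$ and valley $V$, and let $P',V'$ be their partners. It is crossed exactly once, at a point $Q$ of the piece $P'V'$ of $g$.

The maximum has the pieces $PQ$ and $QV'$, and the minimum has the pieces $P'Q$ and $QV$. On the outputs, the boxes of $P,P',V,V'$ are the two rectangles of the partners. The box of $Q$ on the minimum lies in the old box of $P$, and the box of $Q$ on the maximum lies in the old box of $V$. Different pieces of $f$ give different pieces of $h$. This proves (1).

If $PV$ is counted by $n_\Omega(f)$, then the box of $P'$ on $g$ meets $\Omega$, so $P'V'$ is not counted by $n_{\Omega'}(g)$. This proves (3).

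The corners of $h$ are at most $|f|+1$ former crossings, one corner from each pair of partners, and some corners without partners. Hence $|h|\le2|f|+u(g)+1$, and (2) follows from (1). For an unused register both inequalities follow from $u(f)=|f|$. ∎

**Lemma 6.** *For $1\le t\le T-p-1$,*
$$\frac{X_t}{2^t}\le13\sum_{\tau=t}^{t+p+1}\frac{U_\tau+N}{2^\tau}.$$

*Proof.* Write $f_\tau(r)$ for the graph in register $r$ after stage $\tau$. Write $u_\tau(r)$ for the value of $u$ on the graph that enters stage $\tau$ in $r$, and put $e_\tau(r)=u_\tau(r)/2^\tau$.

Take a comparator from $r'$ to $r$ in stage $t$ that removes $X$ crossings. Let $\Omega$ and $\Omega'$ be the regions strictly above and strictly below $f_t(r)$. Let $R$ be the register that receives the maximum of the comparator using $r$ in stage $t+1$, or let $R=r$ if there is none. We follow pieces in $\Omega$ through $R$ and pieces in $\Omega'$ through $r'$. Periodicity forces the two routes to meet again.

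*The upper route.* The graph $f_t(r)$ has at least $X$ valleys. Each valley that has a partner in stage $t+1$ gives two pieces of $f_{t+1}(R)$, the upper sides of its rectangle. The boxes of their ends lie in $\Omega$: one is the rectangle, and the other two belong to valleys of a graph that is nowhere below $f_t(r)$. So $n_\Omega(f_{t+1}(R))\ge2X-2u_{t+1}(r)$. Applying Lemma 5(1) in register $R$ gives
$$\frac{n_\Omega(f_{t+p}(R))}{2^{t+p}}\ge\frac X{2^t}-2e_{t+1}(r)-4\sum_{\tau=t+2}^{t+p}e_\tau(R).$$

*The lower route.* Every peak of $f_t(r')$ has its box in $\Omega'$. Every valley of $f_t(r')$ was a corner before stage $t$. If it had a partner, its box is now their rectangle, which lies in $\Omega'$. So $\bar n_{\Omega'}(f_t(r'))\le2u_t(r)+2u_t(r')+1$.

Apply Lemma 5(2) in register $r'$ up to stage $t+p$. That stage joins $r'$ to $r$ again, and there we take the output in $r$. Let $r'_\tau$ be the register compared with $r'$ in stage $\tau$, and omit its term if there is none. Then
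$$\frac{\bar n_{\Omega'}(f_{t+p}(r))}{2^{t+p}}\le\frac2{2^t}+2e_t(r)+2e_t(r')+\sum_{\tau=t+1}^{t+p}\bigl(4e_\tau(r')+e_\tau(r'_\tau)\bigr).$$

*The meeting.* If $R\ne r$, stage $t+p+1$ compares $R$ with $r$. By Lemma 5(3), the left side of the first display exceeds the left side of the second by at most $4e_{t+p+1}(R)$. If $R=r$, the same holds because no piece is counted for both $\Omega$ and $\Omega'$.

Combine these three inequalities and sum over the at most $N/2$ comparators of stage $t$. A register occurs at most twice as $R$, and at most once in each of the roles $r$, $r'$ and $r'_\tau$. So each $U_\tau/2^\tau$ gets a coefficient of at most $8+4+1=13$. The terms $2/2^t$ add up to at most $N/2^t$. ∎

*Proof of Theorem 2.* Put $G_t=(C_t+2N)/2^t$. By Fact 3,
$$\frac{U_\tau+N}{2^\tau}\le2(G_{\tau-1}-G_\tau).$$
In particular, $G_t$ is non-increasing. Since $X_t/2^t=G_t/2-G_{t-1}/4$, Lemma 6 gives
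$$\tfrac12G_{t+p+1}-\tfrac14G_{t-1}\le26\,(G_{t-1}-G_{t+p+1}).$$
Thus $G_{t+p+1}\le\frac{105}{106}G_{t-1}$, and $\frac{105}{106}<2^{-1/74}$. From $G_0=2N$ and $G_T>N^2/2^{T+1}$ we obtain
$$\log N-2<T-\frac1{74}\Bigl\lfloor\frac T{p+2}\Bigr\rfloor .$$
Hence $T\bigl(1-\frac1{74(p+2)}\bigr)>\log N-3$, which implies the theorem. ∎

## 5 Conclusions

When the placement of the inputs is part of the design, a constant period $p$ slows merging by a factor of $1+\Theta(1/p)$, along a suitable family of sizes. This holds whether or not the comparators have to be standard. For large $p$, the coefficient of $1/p$ lies between $\frac1{74}$ and 9 for standard networks, and between $\frac1{74}$ and 3 in general.

Our standard networks rely on an input that starts far from sorted order, since its inversions keep the line moving. An odd–even input may already be nearly sorted, and we do not know whether standard networks of constant period can approach time $\log N$ with that placement. We also do not know whether a free placement helps standard networks of the smallest periods, such as 3 and 4.
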